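\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\gain}{\mathrm{gain}}

\title{Equal-Budget Blocks: A Short Proof for\\ Adaptive Seeding of Monotone Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive seeding, a single budget pays first for accessible nodes of a network and then for some of
their neighbors, which appear at random. Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer gave a
polynomial-time $((1-1/e)^2-\epsilon)$-approximation for every monotone submodular objective.

We give a short, self-contained proof of their theorem. It uses no pipage rounding, no theorem on
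contention resolution, no correlation inequality and no conversions between classes of policies. We lay
the expected spending of an optimal policy along a line and cut the line into equal windows. When a window
exceeds its budget, we keep its \emph{last} nodes. The survival of a node then depends only on later
nodes and its marginal value only on earlier ones, so the two are independent.
\end{abstract}

\section{Introduction}

A word-of-mouth campaign is only as good as the people who start it, and choosing them is the problem of
\emph{influence maximization}~\cite{KKT03}. Often the campaign can approach only a few users, whose
friends are far better connected than they are. Seeman and Singer~\cite{SS13} therefore proposed to spend
the budget in two stages, using the first to reach the friends and the second to recruit them.

\paragraph{The model.}
An instance consists of a set $X$, its neighbors $\N(X)$, a probability $p_j$ for each $j\in\N(X)$, an
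integer budget $k$, and a value oracle for $f:2^{\N(X)}\to\mathbb{R}_+$. The \emph{realization}
$R\subseteq\N(X)$ contains each $j$ independently with probability $p_j$. An \emph{adaptive policy} picks
$S\subseteq X$, observes $R\cap\N(S)$, and picks a subset $T$ of it with $|S|+|T|\le k$. Its value is
$\E f(T)$, so the optimum is
\[
\OPT=\max_{S\subseteq X,\ |S|\le k}\ \E\Big[\max\big\{f(T): T\subseteq R\cap\N(S),\ |T|\le k-|S|\big\}\Big].
\]
Let $n=|X|+|\N(X)|$. We assume $2\le k\le n$, since a smaller budget gives $\OPT=0$ and a larger one
cannot be spent.

\paragraph{Submodularity.}
Write $f_T(B)=f(T\cup B)-f(T)$ and $[m]=\{1,\dots,m\}$. As in~\cite{BPRSS16}, $f$ is monotone,
$f(\emptyset)=0$, and $f$ is submodular: $f_T(j)$ does not increase as $T$ grows. In particular, for all
sets $T,B_1,\dots,B_L$,
\begin{equation}\label{eq:sub}
f(B_1\cup\dots\cup B_L)\le f(T)+\sum_{\ell=1}^L f_T(B_\ell).
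\end{equation}

\paragraph{Seeding submodular functions.}
Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer \cite[Theorem~3.1]{BPRSS16} showed that $\OPT$
can be approximated within $(1-1/e)^2-\epsilon$ for every such $f$. Their algorithm is greedy, but its
analysis carries the optimum through three other classes of policies and calls on two general rounding
techniques. This raises a question.
\begin{center}
\emph{Can a greedy algorithm be compared with the optimal policy by elementary means?}
\end{center}

\subsection{Warm up: when every neighbor appears}

Suppose all $p_j$ equal $1$. Write an optimal solution as a list of at most $k$ nodes, with each
first-stage node followed by the second-stage nodes it is used to reach. Cut the list into runs of $c-1$
entries, for a large constant $c$. Each run lacks at most one parent, and adding that parent gives a
solution of budget $c$. Thus the optimum is a union of $L\le\lceil k/(c-1)\rceil$ solutions of budget $c$.
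By~\eqref{eq:sub}, one of them closes a $1/L$ fraction of the gap between any current solution and $\OPT$.
We can find the best solution of budget $c$ by enumeration, and we can afford $\lfloor k/c\rfloor\approx L$
of them. The resulting ratio tends to $1-1/e$ as $c$ and $k/c$ grow.

\subsection{Synopsis}

With random arrivals, the optimal policy may move its budget from one parent to another after seeing $R$,
so there is no fixed list to cut. We cut its \emph{expected} spending instead, and seed each neighbor
independently with the probability that the optimal policy seeds it. Independence costs a factor $1-1/e$.
In return, each window rarely spends much more than its mean, and the excess can be discarded at almost no
loss. The warm up then applies and costs the second factor $1-1/e$.

\subsection{Results}

Our result is a simpler proof of the theorem of~\cite{BPRSS16}, restated below as Theorem~\ref{thm:main}.
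The idea of greedily adding constant-size blocks that adapt to the realization is theirs, and so are the
two sources of the factor $1-1/e$. The simplifications are the following.

\begin{itemize}
\item \textbf{Trimming by independence.} To enforce a hard budget, \cite[Lemmas~2.2 and~3.6]{BPRSS16}
construct a monotone contention resolution scheme and apply a theorem of~\cite{CVZ11}, which rests on the
FKG inequality. Lemma~\ref{lem:trim} needs only that the expectation of a product of two independent
variables factors.

\item \textbf{No rounding.} In \cite[Lemmas~2.1 and~3.5]{BPRSS16} a fractional solution is pipage-rounded,
repaired in two cases, grouped into blocks in three cases, and pruned back to the budget. We cut the
fractional solution at equally spaced points (Lemma~\ref{lem:step}). The pieces need not form a feasible
policy together, so there is nothing to repair or prune.

\item \textbf{Equal budgets.} All our blocks cost the same. The greedy algorithm by density becomes the
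ordinary greedy algorithm, and we compare it directly with $\OPT$.
\end{itemize}

\subsection{Related work}

\paragraph{Adaptive seeding.}
Seeman and Singer~\cite{SS13} obtained a constant factor for the triggering model. Horel and
Singer~\cite{HS15} treated additive objectives through a relaxation in which neighbors are seeded
independently, as they are in Section~\ref{sec:ind}. Rubinstein, Seeman and Singer~\cite{RSS15} studied
non-uniform costs. We know of no proof of Theorem~\ref{thm:main} other than the one in~\cite{BPRSS16}.

\paragraph{Submodular functions.}
The greedy recurrence is that of Nemhauser, Wolsey and Fisher~\cite{NWF78}. Lemma~\ref{lem:gap} is the
correlation gap bound of Calinescu, Chekuri, P\'al and Vondr\'ak~\cite{CCPV07}, which~\cite{BPRSS16} also
uses. We include its standard proof by a differential inequality (compare~\cite{V08}). Bounding the value
of a trimmed set by marginals taken in a fixed order comes from Bansal, Korula, Nagarajan and
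Srinivasan~\cite{BKNS10} and from Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ11}. Both use FKG to handle
general monotone trimming rules. We avoid it by trimming in the order opposite to that of the marginals.

\paragraph{Stochastic optimization.}
Two-stage submodular maximization~\cite{BKMS16,SZKK17} also restricts the ground set before the scenario is
known. There a first-stage choice unlocks one element, and the stages have separate budgets. To estimate
expectations when some $p_j$ are tiny, we use importance sampling in the manner of Karp, Luby and
Madras~\cite{KLM89}.

\section{Independent seeding}\label{sec:ind}

We need two facts about random subsets of $[m]$. The first bounds the price of making the elements
independent.

\begin{lemma}[\cite{CCPV07}]\label{lem:gap}
Let $O\subseteq[m]$ be a random set and let $q_j=\Pr[j\in O]$. If $Q$ contains each $j$ independently with
probability $q_j$, then $\E f(Q)\ge(1-1/e)\,\E f(O)$.
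\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $Q_t$ contain each $j$ independently with probability $tq_j$, and let
$g(t)=\E f(Q_t)$, a polynomial in $t$. For any fixed set $T$, applying~\eqref{eq:sub} to the singletons of
$O$ gives $\E f(O)\le f(T)+\sum_j q_jf_T(j)$. By the chain rule, monotonicity, and this inequality,
\[
g'(t)=\sum_j q_j\,\E\big[f(Q_t\cup\{j\})-f(Q_t\setminus\{j\})\big]
\ \ge\ \E\sum_j q_jf_{Q_t}(j)\ \ge\ \E f(O)-g(t).
\]
So $(e^tg(t))'\ge e^t\,\E f(O)$. Integrating over $[0,1]$, with $g(0)=0$, proves the claim.
\end{proof}

The second says that capacities which are rarely reached are cheap to enforce.

\begin{lemma}\label{lem:trim}
Let $Q$ contain the elements of $[m]$ independently. Let $W_1,\dots,W_L$ partition $[m]$, and let
$b_1,\dots,b_L$ be positive integers with $\Pr[\,|Q\cap W_\ell|\ge b_\ell\,]\le\delta$ for all $\ell$. Let
$B_\ell$ consist of the last $b_\ell$ elements of $Q\cap W_\ell$, or all of them if there are fewer. Then
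$B=\bigcup_\ell B_\ell$ satisfies $\E f(B)\ge(1-\delta)\,\E f(Q)$.
\end{lemma}

\begin{proof}
Let $\Delta_j=f(Q\cap[j])-f(Q\cap[j-1])$, which is nonnegative and vanishes if $j\notin Q$. For
$j\in W_\ell$, let $K_j$ be the indicator that fewer than $b_\ell$ elements of $Q\cap W_\ell$ are larger
than $j$. Then $\E K_j\ge1-\delta$ and $B=\{j\in Q:K_j=1\}$. Since $B\subseteq Q$, submodularity gives
\[
f(B)=\sum_{j\in B}f_{B\cap[j-1]}(j)\ \ge\ \sum_j K_j\Delta_j .
\]
Now $\Delta_j$ is determined by $Q\cap[j]$ and $K_j$ by $Q\setminus[j]$, so they are independent. Hence
$\E f(B)\ge(1-\delta)\sum_j\E\Delta_j=(1-\delta)\,\E f(Q)$.
\end{proof}

\section{Approximation via equal-budget blocks}

\begin{theorem}[\cite{BPRSS16}]\label{thm:main}
Fix $\epsilon>0$. A randomized polynomial-time algorithm, given any instance with a monotone submodular
objective, outputs an adaptive policy of value at least $((1-1/e)^2-\epsilon)\,\OPT$.
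\end{theorem}

As in~\cite{BPRSS16}, randomness serves only to estimate expectations. The bound holds both with high
probability and in expectation over the samples. The policy runs in polynomial time and respects the
budget in every realization.

\medskip\noindent\textbf{Proof outline.}
We divide the budget into $r$ equal shares and spend each on the best available block.
Lemma~\ref{lem:step} shows that some block always closes about a $1/r$ fraction of the gap to
$(1-1/e)\OPT$. The greedy recurrence finishes the proof.

\begin{definition}
A \emph{block} of budget $c$ is a set $A\subseteq X$ with $|A|\le c$. Its \emph{gain} over
$T\subseteq\N(X)$ in the realization $R$ is
\[
\gain(A,T,R)=\max\big\{f_T(B): B\subseteq R\cap\N(A),\ |B|\le c-|A|\big\}.
\]
\end{definition}

\subsection{The algorithm}

We may assume $\epsilon<1$. Set
\[
d=\lceil 5/\epsilon\rceil,\qquad c=d^3+d^2+2,\qquad \eta=\OPT/(dk).
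\]
If $k<dc$, call the budget \emph{small} and reset $c=k$. In either case $c$ is bounded by a constant.

\begin{algorithm}[h]
\caption{\textsc{EqualBudgetGreedy}}
\begin{algorithmic}[1]
\STATE Let $T_0(R)=\emptyset$ and $r=\lfloor k/c\rfloor$.
\FOR{$i=1,\dots,r$}
\STATE Estimate $\E\,\gain(A,T_{i-1}(R),R)$ for every block $A$. Let $A_i$ have the largest estimate.
\STATE Define $T_i(R)$ as $T_{i-1}(R)$ together with the lexicographically first set attaining
$\gain(A_i,T_{i-1}(R),R)$.
\ENDFOR
\RETURN the policy that seeds $A_1\cup\dots\cup A_r$ and then $T_r(R)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Representation and running time.}
The policy is stored as the list $A_1,\dots,A_r$. From this list, $T_i(R)$ and any gain can be computed by
enumeration in time $n^{O(c)}$. The set $T_r(R)$ depends only on the observed set
$R\cap\N(A_1\cup\dots\cup A_r)$, and the policy seeds at most $rc\le k$ nodes. There are $n^{O(c)}$ blocks.
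With polynomially many samples, all estimates are accurate to within $\eta/2$ except with probability
$2^{-n}/d$ (Appendix~\ref{app:sample}). In that event the values $v_i=\E f(T_i(R))$ satisfy
\begin{equation}\label{eq:greedy}
v_i-v_{i-1}\ \ge\ \max_A\ \E\,\gain(A,T_{i-1}(R),R)-\eta .
\end{equation}

\subsection{Analysis}

Let $L=\lceil k/d^3\rceil$ and $V=(1-2/d)(1-1/e)\,\OPT$.

\begin{lemma}\label{lem:step}
Let $c=d^3+d^2+2$. For every map $R\mapsto T(R)\subseteq\N(X)$ there is a block $A$ with
\[
\E\,\gain(A,T(R),R)\ \ge\ \frac{V-\E f(T(R))}{L}.
\]
\end{lemma}

\begin{proof}
Let an optimal policy seed $S$ and then the random set $O\subseteq R\cap\N(S)$. For $j\in\N(S)$ put
$q_j=\Pr[j\in O]$, and write $q(W)=\sum_{j\in W}q_j$. Then $q_j\le p_j$ and $|S|+q(\N(S))\le k$. Form $Q$ by
keeping each $j\in R\cap\N(S)$ independently with probability $q_j/p_j$. Thus $Q\subseteq R$, and $Q$
contains each $j$ independently with probability $q_j$.

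\emph{Cutting.} Assign each $j\in\N(S)$ to one adjacent \emph{parent} in $S$. Starting at $0$, lay
intervals end to end: for each $x\in S$, one of length $1$, followed by one of length $q_j$ for each child
$j$ of $x$. They fit in $[0,k]$. Number the nodes of $\N(S)$ in this order. For $\ell\in[L]$, let the
\emph{window} $W_\ell$ consist of the nodes of $\N(S)$ whose intervals start in $((\ell-1)d^3,\ell d^3]$,
and let $P_\ell$ be the set of their parents. The windows partition $\N(S)$.

Between the starting points of the first and last nodes of a nonempty window lie the intervals of all its
nodes but the last, and of all its parents but the first. Therefore
\[
|P_\ell|+q(W_\ell)\le d^3+2 .
\]
So $P_\ell$ is a block, and its second-stage budget $b_\ell=c-|P_\ell|$ is at least $q(W_\ell)+d^2$.

\emph{Trimming.} The count $|Q\cap W_\ell|$ has mean $q(W_\ell)$ and variance at most
$q(W_\ell)\le 2d^3$. By Chebyshev's inequality it reaches $b_\ell$ with probability at most
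$2d^3/d^4=2/d$. Let $B_\ell$ be the sets of Lemma~\ref{lem:trim}. That lemma and Lemma~\ref{lem:gap} give
$\E f(\bigcup_\ell B_\ell)\ge V$.

In every outcome $B_\ell\subseteq R\cap\N(P_\ell)$ and $|B_\ell|\le c-|P_\ell|$, so by~\eqref{eq:sub},
\[
f\Big(\bigcup_\ell B_\ell\Big)-f(T(R))\ \le\ \sum_{\ell=1}^L f_{T(R)}(B_\ell)\ \le\
\sum_{\ell=1}^L\gain(P_\ell,T(R),R).
\]
Take expectations, and let $A$ be the best of the fixed blocks $P_1,\dots,P_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the estimates are accurate. If the budget is small, then $c=k$ and $r=1$, and
$\max_A\E\,\gain(A,\emptyset,R)$ is $\OPT$ by definition. So~\eqref{eq:greedy} gives
$v_r\ge(1-1/d)\,\OPT$, which is more than we need.

Otherwise, \eqref{eq:greedy} and Lemma~\ref{lem:step} give $V-v_i\le(1-1/L)(V-v_{i-1})+\eta$. Since
$v_0=0$ and $r\le k$,
\[
v_r\ \ge\ (1-e^{-r/L})\,V-\OPT/d .
\]
From $k\ge dc\ge d^4$ we get $r\ge(1-1/d)k/c$ and $L\le(1+1/d)k/d^3$. Also $c\le(1+2/d)d^3$. Together these
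give $r/L\ge1-4/d$. As $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$, and $(1-1/e)^2<1/2$,
\[
\frac{v_r}{\OPT}\ \ge\ \Big(1-\frac4d\Big)\Big(1-\frac2d\Big)\Big(1-\frac1e\Big)^2-\frac1d
\ \ge\ \Big(1-\frac1e\Big)^2-\frac4d
\]
whenever $\OPT>0$; for $\OPT=0$ there is nothing to prove. Inaccurate estimates have probability at most
$2^{-n}/d$, so they lower the bound on the expected ratio by at most $1/d$. Finally, $5/d\le\epsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPRSS16} A.~Badanidiyuru, C.~Papadimitriou, A.~Rubinstein, L.~Seeman, and Y.~Singer.
Locally adaptive optimization: Adaptive seeding for monotone submodular functions.
In \emph{SODA}, 2016. Numbering follows arXiv:1507.02351.

\bibitem{BKMS16} E.~Balkanski, A.~Krause, B.~Mirzasoleiman, and Y.~Singer.
Learning sparse combinatorial representations via two-stage submodular maximization.
In \emph{ICML}, 2016.

\bibitem{BKNS10} N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan.
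On $k$-column sparse packing programs. In \emph{IPCO}, 2010.

\bibitem{CCPV07} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a submodular set function subject to a matroid constraint. In \emph{IPCO}, 2007.

\bibitem{CVZ11} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention resolution schemes.
In \emph{STOC}, 2011.

\bibitem{H63} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HS15} T.~Horel and Y.~Singer.
Scalable methods for adaptively seeding a social network. In \emph{WWW}, 2015.

\bibitem{KLM89} R.~M. Karp, M.~Luby, and N.~Madras.
Monte-Carlo approximation algorithms for enumeration problems.
\emph{J. Algorithms}, 10:429--448, 1989.

\bibitem{KKT03} D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

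\bibitem{NWF78} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Math. Programming}, 14:265--294, 1978.

\bibitem{RSS15} A.~Rubinstein, L.~Seeman, and Y.~Singer.
Approximability of adaptive seeding under knapsack constraints. In \emph{EC}, 2015.

\bibitem{SS13} L.~Seeman and Y.~Singer.
Adaptive seeding in social networks. In \emph{FOCS}, 2013.

\bibitem{SZKK17} S.~Stan, M.~Zadimoghaddam, A.~Krause, and A.~Karbasi.
Probabilistic submodular maximization in sub-linear time. In \emph{ICML}, 2017.

\bibitem{V08} J.~Vondr\'ak.
Optimal approximation for the submodular welfare problem in the value oracle model.
In \emph{STOC}, 2008.

\end{thebibliography}

\appendix
\section{Sampling bound}\label{app:sample}

The analysis in~\cite{BPRSS16} notes that expected gains can be sampled and then assumes an oracle for
them. We supply the details, because plain sampling can miss a rare node of very large value.

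Fix a round $i$ and a block $A$. Let $G(R)=\gain(A,T_{i-1}(R),R)$ and $w(R)=\sum_{j\in R}f(\{j\})$.
Submodularity gives $0\le G(R)\le w(R)$, and so
\[
\E\,G(R)=\sum_{j:\ p_jf(\{j\})>0}p_jf(\{j\})\cdot\E\left[\frac{G(R)}{w(R)}\ \middle|\ j\in R\right].
\]
Each coefficient $p_jf(\{j\})$ is known. It is at most $\OPT$, because $k\ge2$ allows us to seed a parent
of $j$ and then $j$ if it appears. It therefore suffices to estimate each conditional mean within
$\gamma=1/(2dkn)$, for a total error of at most $n\gamma\,\OPT=\eta/2$.

Each is the mean of a $[0,1]$-valued variable, which we sample by drawing $R$ and adding $j$. By
Hoeffding's inequality~\cite{H63}, the average of $M$ fresh independent samples errs by more than $\gamma$
with probability at most $2e^{-2M\gamma^2}$. The algorithm estimates at most $kn(n+1)^c$ such means. By a
union bound, a polynomial $M$ makes all of them accurate except with probability $2^{-n}/d$. The algorithm
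never needs to know $\OPT$.

\end{document}
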